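# Batches of Size Two Suffice for Efficient Robust Learning of Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Labels are often supplied by many annotators, a fraction $\beta$ of whom follow arbitrary rules. If each annotator labels one random point, then under lattice assumptions every polynomial-time halfspace learner incurs loss $\Omega(\beta)$. We show that two random points per annotator remove this barrier. For every input distribution and every constant $\epsilon>0$, halfspaces can then be learned to loss $\epsilon$ in polynomial time. For halfspaces with a margin, the time is quasi-polynomial in $1/\epsilon$.

We also determine the polynomial-time limits for stronger adversaries, at every fixed batch size $n$. The optimal loss is $\Theta(\beta/n)$ if the adversary chooses its labels jointly, and $1/2$ if it also chooses the points.

## 1 Introduction

### 1.1 Motivation

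Classifiers are commonly trained on labels from annotators who cannot all be trusted. Consider the simplest such setting. Each annotator labels one random point in $\mathbb R^d$. Most use the correct halfspace, while a fraction $\beta<1/2$ use rules of their own. In the pooled data, the label of each point is wrong with probability at most $\beta$, a condition known as *Massart noise*.

Statistically this noise is harmless, since the loss of the empirical risk minimizer tends to zero. Polynomial-time algorithms, however, guarantee only loss $O(\beta)$ [DGT19]. Under the subexponential hardness of Learning with Errors (LWE), they cannot improve on this by more than a constant factor [DKMR22]. We call this the *Massart barrier*.

An annotator usually labels several points, so the data arrive in batches. Qiao and Valiant [QV18] showed that batches reduce the damage an adversary can do to estimates of a discrete distribution. Jain and Orlitsky [JO20b] extended the theory to classification. With batches of size $n$, they obtained excess loss $O(\beta\sqrt{\log(1/\beta)/n})$ for every class of finite VC dimension. They also gave a polynomial-time classifier for unions of intervals on the line.

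Their general method is not efficient for halfspaces in high dimensions. One can instead run a statistical-query learner and answer each query by a robust average over batches. These answers have error about $\beta/\sqrt n$, while halfspace learners need accuracy inverse polynomial in $d$. This route therefore needs batches of polynomial size.

Can batches of constant size overcome the Massart barrier? If so, how large must they be, and how does the answer depend on what the adversary controls?

### 1.2 Summary of techniques and contributions

The table gives the smallest loss achievable in polynomial time for halfspaces under arbitrary input distributions. Here $\beta\le0.3$ and $n$ are fixed, and the lower bounds rely on lattice assumptions.

| The adversary chooses | $n=1$ | $n\ge2$ |
|---|---|---|
| a labeling rule for each of its batches | $\Theta(\beta)$ | any constant $\epsilon>0$ |
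| its labels, after seeing all points | $\Theta(\beta)$ | $\Theta(\beta/n)$ |
| its points and labels | $1/2$ | $1/2$ |

The main result is the upper-right entry. Two labels say almost nothing about whether a batch is adversarial, and our algorithms make no attempt to delete bad batches. They use the fact that products of two labels reveal the covariance of the annotators' rules.

This covariance lets us simulate queries to a *random Gaussian combination* of the rules. With inverse-polynomial probability, the combination is within $\epsilon$ of the target on nearly the whole domain. The noise rate then drops from $\beta$ to about $\epsilon$. The reduction applies to any hypothesis class.

For halfspaces with a margin, we use the same covariance to learn a feature map in which the target is nearly linear. This gives a much better dependence on $\epsilon$.

For the second row, we observe that the product of a batch's labels is a noisy halfspace in the tensor product of its points. We learn this product and decode it as in the XOR lemma. The lower bounds are short reductions from [DKMR22, Tie23].

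Section 2 states the results, and Section 3 collects basic tools. Section 4 gives a halfspace learner that tolerates inaccurate correlations. Section 5 develops the reduction for batches of size two. Section 6 treats margins, and Section 7 treats jointly chosen labels.

### 1.3 General related work

Efficient distribution estimation from untrusted batches was developed in [CLM20, JO20a, JO20b, JO21]. The statistical side of classification was studied in [JO20b, KFAL20].

Closest in spirit is [DJKS23], which uses batches to bypass a statistical-query lower bound for list-decodable regression. It assumes moment bounds on the inputs, and its batch size grows as the good fraction shrinks. Multiplying two samples of a batch to estimate second moments across batches is a known device in mixed regression [KSS+20].

Massart halfspace learners appear in [DGT19, DKT21, DTK23], and matching lower bounds in [DKMR22, NT22]. Section 4 is a variant of these learners and is not our contribution. In the crowd model of [ABHM17, ZS23], the learner may send the same point to several annotators and take a vote. Here it has no such control, and every label is attached to an independent random point.

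Section 6 borrows the boosting argument of multicalibration [HKRR18, GKSZ22] and the $L_1$ regression of [KKMS08]. It also uses Newman's rational approximation [New64], applied earlier to margin halfspaces in [KS08]. The decoding in Section 7 follows ideas from [GNW11, IJKW10].

## 2 Results

Let $p$ be an unknown distribution over a domain $\Omega$, and let $h^*:\Omega\to\{\pm1\}$ be the target. Expectations of functions on $\Omega$ are under $p$. The *loss* of a classifier $h$ is $r(h)\triangleq\Pr[h(X)\ne h^*(X)]$. For real-valued $H$, we have $r(\operatorname{sign}H)\le E|H-h^*|$.

The data form a collection $B$ of $m$ batches, and batch $b$ contains samples $(X_i^b,Y_i^b)$ for $i\in[n]$. Before any sampling, $B$ is split into unknown good and adversarial sub-collections $B_G$ and $B_A$, with $|B_A|\le\beta m$. Write $\alpha\triangleq1-\beta$. We consider three adversaries.

* **Rule adversary.** Each batch has a rule $f_b:\Omega\to[-1,1]$, fixed in advance. All samples are independent, with $X_i^b\sim p$, $Y_i^b\in\{\pm1\}$, and $E[Y_i^b\mid X_i^b]=f_b(X_i^b)$. Adversarial rules are arbitrary and may all differ. Good rules satisfy $|f_b-h^*|\le2\eta$ everywhere, so they err with probability at most $\eta$ at each point. The main case is $\eta=0$.
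* **Label adversary.** All points are drawn independently from $p$, and good batches are labeled by $h^*$. The adversary sees all the data and then chooses the labels in $B_A$.
* **Full adversary.** As above, but the adversary also chooses the points in $B_A$. This is the adversary of [JO20b].

We say that $h^*$ is a *halfspace* if $\Omega\subseteq\mathbb R^d$ and $h^*(x)=\operatorname{sign}\langle w^*,x\rangle$, where $\langle w^*,x\rangle\ne0$ on $\Omega$. Affine halfspaces reduce to this form by appending a coordinate equal to 1 and slightly shifting the threshold. The shift changes $h^*$ on a set whose probability can be made too small for the sample to meet it.

Throughout, $0<\epsilon,\delta\le1/2$, and the bounds $\beta,\eta$ are known. Running time counts real arithmetic operations, including square roots and Gaussian draws. The returned classifiers can be evaluated within the stated time, but need not be halfspaces.

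### 2.1 Learning halfspaces from batches of size two

**Theorem 1.** *Let $h^*$ be a halfspace, and consider the rule adversary with $n\ge2$, $\beta<1$, and $m\ge\operatorname{poly}(d,1/\epsilon,1/\alpha,\log(1/\delta))$. There is an algorithm that runs in time*
$$m\cdot(d/\epsilon)^{O(1/(\alpha\epsilon^2))}\operatorname{polylog}(1/\delta)$$
*and with probability $\ge1-\delta$ returns*

1. *a list of $(d/\epsilon)^{O(1/(\alpha\epsilon^2))}\log(1/\delta)$ classifiers, one of which has loss at most $4\eta+\epsilon$;*
2. *if $\beta\le0.4$, a single classifier with loss at most $32\eta+\epsilon$.*

The loss contains no term in $\beta$, and nothing is assumed about $p$. The number of batches is polynomial in all parameters. The time is polynomial for every fixed $\epsilon$ and $\alpha$. We do not know whether it can also be made polynomial in $1/\epsilon$.

### 2.2 A general reduction

Theorem 1 follows from a statement about arbitrary domains and targets.

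For $0<\tau\le1$, a *$(T,\tau)$-procedure* is a deterministic algorithm that adaptively asks $T$ queries $\phi_t:\Omega\to[-1,1]$ and then outputs a function. Each answer $a_t$ lies on the grid of multiples of $\tau/(4T)$ in $[-3,3]$. Writing $\phi=(\phi_1,\dots,\phi_T)$, we call $a\in\mathbb R^T$ *$(\rho,\tau)$-accurate* if
$$\big|\langle w,a\rangle-E[h^*\langle w,\phi\rangle]\big|\le\rho\,E|\langle w,\phi\rangle|+\tau\qquad\text{for all }\|w\|\le1.\tag{1}$$

By convex duality, (1) says that $a$ is within distance $\tau$ of $E[F\phi]$ for some $F$ with $|F-h^*|\le\rho$. Up to scaling, these are statistical-query answers under Massart noise of rate $\rho/(1+\rho)$.

**Theorem 2.** *Fix a $(T,\tau)$-procedure. Consider the rule adversary with $n\ge2$, $\beta<1$, $2\eta+\epsilon\le1$, and $m\ge\operatorname{poly}(T/\tau)\log(1/\delta)$. There is an algorithm that executes the procedure*
$$\Big\lceil 8\big(8\sqrt T/\tau\big)^{2/(\alpha\epsilon^2)}\ln(2/\delta)\Big\rceil$$
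*times such that, with probability $\ge1-\delta$, some execution receives $(2\eta+\epsilon,\tau)$-accurate answers. Producing the answers for one execution takes $m\cdot\operatorname{poly}(T)$ operations and query evaluations.*

### 2.3 Halfspaces with a margin

A halfspace has *margin* $\gamma$ if $\|w^*\|=1$ and all $x\in\Omega$ satisfy $\|x\|\le1$ and $|\langle w^*,x\rangle|\ge\gamma$.

**Theorem 3.** *Let $h^*$ have margin $\gamma$, and consider the rule adversary with $\eta=0$, $n\ge2$, and $\beta<1$. For*
$$m\ge W\triangleq(\gamma\epsilon)^{-O(\log^2(1/(\alpha\epsilon)))}\operatorname{polylog}(1/\delta),$$
*there is an algorithm that runs in time $mdW$ and with probability $\ge1-\delta$ returns*

1. *a map $\hat v$ from $\Omega$ to a Euclidean unit ball such that $E(\langle\xi,\hat v\rangle-h^*)^2\le\epsilon$ for some $\xi$ with $\|\xi\|\le\sqrt{2/\alpha}$;*
2. *if $\beta\le0.4$, a classifier with loss at most $\epsilon$.*

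For fixed $\epsilon$ and $\alpha$, the time is polynomial in $1/\gamma$. It remains quasi-polynomial when $\gamma$, $\epsilon$, and $\alpha$ are all inverse polynomial in $d$. By comparison, the agnostic learner of [SSS11], applied to the pooled data, takes time exponential in $1/\gamma$.

### 2.4 Stronger adversaries

**Theorem 4.** *Let $h^*$ be a halfspace, and consider the label adversary with $0<\beta\le0.3$ and $m\ge\operatorname{poly}(d^n,n,1/\beta,\log(1/\delta))$. There is an algorithm that runs in time polynomial in $m$ and with probability $\ge1-\delta$ returns a classifier with loss $O(\beta/n)$.*

The next theorem shows that this rate is optimal for fixed $n$. It also shows that the batch size in Theorem 1 cannot be reduced, and that its adversary cannot be replaced by either stronger one.

**Theorem 5.** *Under the lattice assumptions of Appendix B, there is a universal $c>0$ such that for all fixed $0<\beta\le0.4$ and $n$, no $\operatorname{poly}(d)$-time halfspace learner guarantees, with probability $0.9$,*

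1. *loss at most $c\beta$ against the rule adversary with $n=1$ and $\eta=0$;*
2. *loss at most $c\beta/n$ against the label adversary;*
3. *loss at most a constant below $1/2$ against the full adversary.*

## 3 Preliminaries

Our algorithms use unlabeled points from $p$. Under the rule and label adversaries all points are genuine, so we obtain them by setting aside at most $\alpha m/100$ batches. This multiplies $\alpha$ by at least $0.99$ and $\beta$ by at most $1/0.99$.

From now on, $B,m,\alpha,\beta$ refer to the remaining batches. The bounds $\beta\le0.4$ and $\beta\le0.3$ become $\beta\le0.405$ and $\beta\le0.304$. When a proof has a constant number of failure events, we rescale $\delta$ without comment.

The first lemma is the standard consequence of symmetrization, the contraction principle [LT91], and McDiarmid's inequality.

**Lemma 6.** *Let $Z_1,\dots,Z_m$ be independent, and let $\psi$ be vector-valued with $\|\psi\|\le C$. Suppose each $\ell_b(z,\cdot)$ is 1-Lipschitz and $|\ell_b(z,0)|\le C$. With probability $\ge1-\delta$, simultaneously for all $\|w\|\le1$, the average $\frac1m\sum_b\ell_b(Z_b,\langle w,\psi(Z_b)\rangle)$ is within $O\big(C\sqrt{\ln(2/\delta)/m}\big)$ of its expectation.*

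A $(T,\tau)$-procedure has at most
$$\Lambda\triangleq(25T/\tau)^T$$
possible executions. Since $\ln\Lambda$ is polynomial, a union bound over executions lets us reuse the same data for adaptive queries. Restricting answers to the grid costs little.

**Lemma 7.** *Let $\rho\le1$. If $a$ is $(\rho,\tau/2)$-accurate, then rounding its entries to the nearest grid points gives a $(\rho,\tau)$-accurate vector.*

*Proof.* Taking coordinate vectors in (1) gives $|a_t|\le2.5$. Rounding therefore moves $a$ by at most $\sqrt T\cdot\tau/(4T)\le\tau/2$. ∎

The next lemma selects one classifier from a list.

**Lemma 8.** *Consider the rule adversary with $\eta\le1/32$, or the label adversary, and let $\beta\le0.405$. Let $\mathcal C$ be a fixed finite family of classifiers, and let $m\ge2\epsilon^{-2}\ln(2|\mathcal C|/\delta)$. With probability $\ge1-\delta$, the following holds for every nonempty $\mathcal C'\subseteq\mathcal C$. A member $\hat h$ of $\mathcal C'$ with the fewest mistakes on the samples $(X_1^b,Y_1^b)$ satisfies*
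$$r(\hat h)\le8\min_{h\in\mathcal C'}r(h)+16\epsilon.$$

*Proof.* Fix $h$, and let $I_b$ indicate that $h(X_1^b)\ne h^*(X_1^b)$. The mistake rate of $h$ minus that of $h^*$ is $\Delta_h=\frac1m\sum_bI_bY_1^bh^*(X_1^b)$, and
$$\frac1m\sum_{b\in B_G}I_bY_1^bh^*(X_1^b)-\frac1m\sum_{b\in B_A}I_b\ \le\ \Delta_h\ \le\ \frac1m\sum_{b\in B}I_b.$$
Both bounds are averages of independent variables in $[-1,1]$. The upper one has mean $r(h)$. The lower one has mean at least $((1-\beta)(1-2\eta)-\beta)\,r(h)\ge r(h)/8$.

By Hoeffding's inequality, with probability $\ge1-\delta$ all $h\in\mathcal C$ satisfy $r(h)/8-\epsilon\le\Delta_h\le r(h)+\epsilon$. The claim follows because $\hat h$ minimizes $\Delta_h$ over $\mathcal C'$. ∎

## 4 Learning halfspaces from inaccurate correlations

We adapt the learners of [DGT19, DKT21] to condition (1). The main tool is the Forster transform.

**Theorem 9** ([DTK23, Theorem 1.5]). *There is a randomized strongly polynomial algorithm that, given $N$ nonzero points in $\mathbb R^k$, with high probability returns one of the following:*

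* *an invertible matrix $A$ such that the points $Ax/\|Ax\|$ have second-moment matrix $\succeq I/(2k)$;*
* *a proper subspace $V$ containing more than $N\dim(V)/k$ of the points.*

The output can be checked, so repetition reduces the failure probability. Repeated points can be made distinct by positive rescaling, which affects neither conclusion.

**Lemma 10.** *Let $h^*$ be a halfspace and $q$ a distribution on $\Omega$. With $\operatorname{poly}(d,\log(1/\delta))$ samples from $q$ and as much time, one can compute a map $\pi$ from $\Omega$ to the unit ball of $\mathbb R^k$, $k\le d$, such that with probability $\ge1-\delta$ some unit vector $w^\circ$ satisfies*
$$h^*\langle w^\circ,\pi\rangle\ge0\ \text{ on }\Omega,\qquad E_q|\langle w^\circ,\pi\rangle|\ge\frac1{4d}.$$

*Proof.* Apply Theorem 9 to the sample, recursing into any subspace it returns. This yields a subspace $V$ of dimension $k\ge1$ that contains at least a $k/d$ fraction of the sample. It also yields an isomorphism $A:V\to\mathbb R^k$ that satisfies the first conclusion for those points.

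Let $\pi(x)=Ax/\|Ax\|$ on $V$ and $\pi(x)=0$ elsewhere. For every unit $w$, the sample mean of $\langle w,\pi\rangle^2$ is at least $1/(2d)$.

Each set $\{\langle w,\pi\rangle^2>s\}$, $s\ge0$, is the intersection of a subspace with a quadratic threshold set. All such intersections form a family of VC dimension $O(d^2)$. Apply the VC uniform deviation inequality and integrate over $s\in[0,1]$. With $O(d^4+d^2\log(1/\delta))$ samples, we get $E_q\langle w,\pi\rangle^2\ge1/(4d)$ for all unit $w$. The same bound holds for $E_q|\langle w,\pi\rangle|$.

On $V$ we have $\langle w^*,x\rangle=\langle w',Ax\rangle$ for some $w'$. This vector is nonzero because $V$ meets $\Omega$. Take $w^\circ=w'/\|w'\|$. ∎

The algorithm below maintains a weight $g(x)$, the extent to which $x$ is still unclassified. Each round uses its own block of unlabeled points and random bits.

> **Algorithm 1.** Input: $\rho,\epsilon$. Set $\tau=\epsilon^2/(32d)$, $g\equiv1$, and $H\equiv0$. Repeat at most $\lceil1/\tau\rceil$ times:
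>
> 1. Estimate $Eg$. If the estimate is at most $3\epsilon/2$, stop.
> 2. By rejection sampling, apply Lemma 10 to $q\propto g\,p$, stopping if too few points are accepted or no map is found. Let $\psi=g\pi$.
> 3. Query the coordinates of $\psi$, and receive $a\in\mathbb R^k$.
> 4. Let $\hat N(w)$ be the mean of $|\langle w,\psi\rangle|$ over fresh points. Find $w$ in the unit ball that maximizes, to within $\tau$, the function $\Psi(w)=\langle w,a\rangle-(1-\rho-\epsilon)\hat N(w)$.
> 5. Set $H\leftarrow H+\langle w,\psi\rangle$ and $g\leftarrow g-|\langle w,\psi\rangle|$.
>
> Return $H$.

Once the blocks are fixed, this is a $(T,\tau)$-procedure with $T=d\lceil1/\tau\rceil$, after padding with zero queries.

**Lemma 11.** *Let $h^*$ be a halfspace and $2\rho+\epsilon\le1$. With blocks of size $\operatorname{poly}(d,1/\epsilon,\log(1/\delta))$, Algorithm 1 runs in polynomial time. With probability $\ge1-\delta$ over the blocks, every execution with $(\rho,\tau)$-accurate answers returns $H:\Omega\to[-1,1]$ with $E|H-h^*|\le2\rho+3\epsilon$.*

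*Proof.* The function $\Psi$ is concave and $O(\sqrt d)$-Lipschitz, so subgradient ascent performs Step 4 in polynomial time. Since $|\langle w,\psi\rangle|\le g$, we always have $g\ge0$ and $|H|\le1-g$.

Let $N(w)=E|\langle w,\psi\rangle|$. In each round we require that the estimate of $Eg$ have error at most $\epsilon/2$. If the round continues, so that $Eg\ge\epsilon$, we also require that Step 2 succeed and that $|\hat N-N|\le\tau$ on the unit ball.

For a fixed answer sequence, $g$ is independent of the current block. By Hoeffding's inequality and Lemmas 6 and 10, polynomial-size blocks make the failure probability of a round at most $\delta/(T\Lambda)$. Assume the requirements hold in all rounds of all executions.

Consider accurate answers and a round that passes Step 1. Lemma 10 gives $E[h^*\langle w^\circ,\psi\rangle]=N(w^\circ)\ge\epsilon/(4d)$. By (1),
$$\Psi(w^\circ)\ge\epsilon N(w^\circ)-2\tau\ge6\tau.$$
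The chosen $w$ thus has $\Psi(w)\ge5\tau$. Applying (1) again,
$$N(w)\ge E[h^*\langle w,\psi\rangle]\ge\langle w,a\rangle-\rho N(w)-\tau\ge(1-2\rho-\epsilon)N(w)+3\tau.\tag{2}$$

Each round lowers $Eg$ by $N(w)\ge3\tau$. Hence the algorithm stops in Step 1, with $Eg\le2\epsilon$. Summing (2) over rounds,
$$E[h^*H]\ge(1-2\rho-\epsilon)(1-Eg)\ge1-2\rho-3\epsilon.$$
Finally, $|H-h^*|=1-h^*H$. ∎

## 5 A framework for classification from batches of size two

In this section and the next we consider the rule adversary and use two samples from each batch. Collect the rules into one vector-valued function, and define
$$v(x)\triangleq\frac1{\sqrt m}\big(f_b(x)\big)_{b\in B},\qquad\xi^*\triangleq\frac{\sqrt m}{|B_G|}\mathbf 1_{B_G}.$$
Then $\langle v,\xi^*\rangle$ is the average good rule, and
$$\|v(x)\|\le1,\qquad\|\xi^*\|^2\le1/\alpha,\qquad|\langle v(x),\xi^*\rangle-h^*(x)|\le2\eta.\tag{3}$$

We cannot estimate the vector $E[v\phi]$ for a query $\phi$, since each coordinate comes with only two samples. We can estimate the inner products
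$$K(\phi,\psi)\triangleq\langle E[v\phi],E[v\psi]\rangle=\frac1m\sum_bE[f_b\phi]\,E[f_b\psi].$$
Indeed, the two samples of a batch are independent, so
$$\hat K(\phi,\psi)\triangleq\frac1m\sum_bY_1^bY_2^b\,\frac{\phi(X_1^b)\psi(X_2^b)+\psi(X_1^b)\phi(X_2^b)}2$$
is unbiased. For fixed $\phi,\psi:\Omega\to[-1,1]$, Hoeffding's inequality gives
$$\Pr\big[|\hat K(\phi,\psi)-K(\phi,\psi)|>\zeta\big]\le2e^{-m\zeta^2/2}.\tag{4}$$

Inner products determine vectors up to an isometry. The next lemma shows that such coordinates can be computed online from approximate inner products.

**Lemma 12.** *Let $\phi_1,\dots,\phi_T$ be queries, and let $\tilde K$ be a symmetric matrix with $|\tilde K_{st}-K(\phi_s,\phi_t)|\le\zeta$. Then $G=\tilde K+2T\zeta I$ is positive definite. Let $c_t$ be row $t$ of its lower-triangular Cholesky factor. There are vectors $\omega_t\in\mathbb R^T$ and a linear isometry $J:\mathbb R^T\to\mathbb R^m\times\mathbb R^T$ such that*
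$$Jc_t=(E[v\phi_t],\omega_t),\qquad\|\omega_t\|^2\le3T\zeta.$$
*The vector $c_t$ is computable from the leading $t\times t$ block of $\tilde K$. That block and $\phi_1,\dots,\phi_t$ also determine $\omega_t$ and column $t$ of $J$.*

*Proof.* Let $K$ be the true Gram matrix. Since $\|\tilde K-K\|_{\rm op}\le T\zeta$, we have $T\zeta I\preceq G-K\preceq3T\zeta I$. Let $\omega_t$ be the rows of the Cholesky factor of $G-K$.

The vectors $(E[v\phi_t],\omega_t)$ have Gram matrix $G$. Gram–Schmidt applied to them gives the columns of $J$, and their coordinates in this basis are the $c_t$. Both constructions process the indices in order, which proves the last two claims. ∎

We would like to answer $\phi$ by $\langle E[v\phi],\xi^*\rangle$, but $\xi^*$ is unknown. We replace it by a random Gaussian vector. This vector need not be close to $\xi^*$. It only has to act like $\xi^*$ on $v(x)$ for most $x$, and the probability of that event has a lower bound independent of the dimension.

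**Lemma 13.** *Let $0<\theta\le1/8$, $\sigma^2=\epsilon^2/(2\ln(1/\theta))$, and $\xi\sim\mathcal N(0,\sigma^2I_m)$. With probability at least $\frac14\theta^{2/(\alpha\epsilon^2)}$,*
$$E_X\big(|\langle v(X),\xi-\xi^*\rangle|-\epsilon\big)_+\le2\theta.\tag{5}$$

*Proof.* Let $\mathsf P=\mathcal N(0,\sigma^2I)$ and $\mathsf Q=\mathcal N(\xi^*,\sigma^2I)$, and let $\mathcal E$ be the event (5). Under $\mathsf Q$, each $\langle v(x),\xi-\xi^*\rangle$ is a centered Gaussian with variance at most $\sigma^2$. The left side of (5) therefore has $\mathsf Q$-mean at most
$$\int_\epsilon^\infty2e^{-s^2/(2\sigma^2)}ds\le\frac{2\sigma^2}\epsilon e^{-\epsilon^2/(2\sigma^2)}\le\theta.$$
Markov's inequality gives $\mathsf Q(\mathcal E)\ge1/2$. By Cauchy–Schwarz and the Gaussian shift formula,
$$\tfrac14\le\mathsf Q(\mathcal E)^2\le\mathsf P(\mathcal E)\,E_{\mathsf P}\Big(\frac{d\mathsf Q}{d\mathsf P}\Big)^2=\mathsf P(\mathcal E)\,e^{\|\xi^*\|^2/\sigma^2}\le\mathsf P(\mathcal E)\,\theta^{-2/(\alpha\epsilon^2)}.\qquad∎$$

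> **Algorithm 2** (one execution). Input: a $(T,\tau)$-procedure. Set $\theta=\tau/(8\sqrt T)$, $\zeta=\tau^2/(96T^3)$, and $\sigma$ as in Lemma 13.
>
> 1. Draw $\Gamma\sim\mathcal N(0,\sigma^2I_T)$.
> 2. On query $\phi_t$, compute $c_t$ as in Lemma 12, with $\tilde K_{st}=\hat K(\phi_s,\phi_t)$. Abort if the factorization fails.
> 3. Answer with the grid point nearest to $\langle c_t,\Gamma\rangle$.

**Proof of Theorem 2.** Take $m\ge2\zeta^{-2}\ln(4\Lambda T^2/\delta)$. By (4), with probability $\ge1-\delta/2$ we have $|\hat K-K|\le\zeta$ for every pair of queries in every possible execution. Fix such data.

For the analysis, we generate $\Gamma$ differently. Draw $\Xi=(\xi,\xi')\sim\mathcal N(0,\sigma^2I_{m+T})$, and set $\Gamma_t=\langle o_t,\Xi\rangle$, where $o_t$ is column $t$ of $J$.

Each $c_s$ is supported on the first $s$ coordinates. Hence $\phi_1,\dots,\phi_t$, and with them $o_t$, are determined by $\Gamma_1,\dots,\Gamma_{t-1}$. By induction, given these variables, the component of $\Xi$ orthogonal to $o_1,\dots,o_{t-1}$ is still a centered isotropic Gaussian with variance $\sigma^2$. So $\Gamma\sim\mathcal N(0,\sigma^2I_T)$, as required.

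Under this coupling, the unrounded answers are
$$a_t=\langle Jc_t,\Xi\rangle=E[\langle v,\xi\rangle\phi_t]+\langle\omega_t,\xi'\rangle.$$

Suppose that $\xi$ satisfies (5) and $\|\xi'\|^2\le2T$. These events are independent and do not refer to the queries. Since $\sigma\le1$, both hold with probability at least $\frac18\theta^{2/(\alpha\epsilon^2)}$. The second gives
$$\sum_t\langle\omega_t,\xi'\rangle^2\le6T^3\zeta=\tau^2/16.$$
For $\|w\|\le1$ we have $|\langle w,\phi\rangle|\le\sqrt T$. Hence by (3) and (5),
$$\begin{aligned}\big|\langle w,a\rangle-E[h^*\langle w,\phi\rangle]\big|&\le E\big[|\langle v,\xi\rangle-h^*|\,|\langle w,\phi\rangle|\big]+\tau/4\\&\le(2\eta+\epsilon)E|\langle w,\phi\rangle|+2\theta\sqrt T+\tau/4.\end{aligned}$$
The last two terms sum to $\tau/2$, so the rounded answers are accurate by Lemma 7. With the stated number of independent draws of $\Gamma$, all executions fail with probability at most $\delta/2$. ∎

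**Proof of Theorem 1.** We may assume $4\eta+\epsilon<1$, and for part 2 that $\eta\le1/32$, as otherwise the claims are trivial. Let $\epsilon'=\epsilon/56$ and $\rho=2\eta+\epsilon'$. Fix the blocks of Algorithm 1 with parameters $\rho,\epsilon'$, and apply Theorem 2 with $\epsilon'$ to the resulting procedure. Both $T$ and $1/\tau$ are polynomial in $d/\epsilon$.

By Lemma 11, some execution returns $H$ with $r(\operatorname{sign}H)\le4\eta+5\epsilon'$. This proves part 1.

All listed classifiers belong to a family of size at most $\Lambda$ that depends only on the blocks. Lemma 8 selects one with loss at most $32\eta+56\epsilon'$. ∎

## 6 Quasi-polynomial algorithm for halfspaces with a margin

Now $\eta=0$, so $h^*=\langle v,\xi^*\rangle$. Instead of guessing $\xi^*$, we fit a vector-valued function $\hat v$ to $v$. We continue until the residual is nearly uncorrelated with all functions that are affine in $x$ and of low degree in $\hat v(x)$.

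The fit need not be close to $v$, because adversarial rules may be impossible to learn. The next lemma, proved in Appendix A, shows that it must still be close in the direction $\xi^*$.

**Lemma 14.** *For $R\ge1$ and $0<\gamma\le1$, there are*
$$D=O\big(\log\tfrac1{\gamma\epsilon}\,\log\tfrac R\epsilon\big),\qquad\mu=(\gamma\epsilon)^{O(\log^2(R/\epsilon))}$$
*with the following property. Let $Z,U$ be random variables with $\gamma\le|Z|\le1$ and $|U|\le R$. If*
$$\big|E[(\operatorname{sign}Z-U)Z^iU^j]\big|\le\mu\qquad\text{for }i\in\{0,1\},\ 0\le j\le D,$$
*then $E(\operatorname{sign}Z-U)^2\le3\epsilon$.*

For a map $\hat v$ into the unit ball, define the kernel
$$\kappa(x,x')\triangleq\frac{1+\langle x,x'\rangle}2\Big(\frac{1+\langle\hat v(x),\hat v(x')\rangle}2\Big)^D\in[0,1].$$

> **Algorithm 3.** Input: $D$ and $0<\lambda<1$. Set $t_0=\lfloor2/\lambda^2\rfloor+1$, $M=\lceil\lambda^{-1}\ln(3t_0/\delta)\rceil$, $T=Mt_0$, and $\zeta=\lambda^2/(192T)$. Start with $\hat v\equiv0\in\mathbb R^T$. Repeat at most $t_0$ times:
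>
> 1. Draw $M$ fresh points $x'$. For each, form the query $\phi=\kappa(x',\cdot)$ using the current $\hat v$.
> 2. Compute each query's vector $c$ as in Lemma 12, numbering queries consecutively across rounds. For $\tilde K$, use $\hat K$ rounded to the nearest multiple of $\zeta$. Abort if the factorization fails.
> 3. For each query, let $\bar c$ be the mean of $\hat v\phi$ over fresh points.
> 4. If all $M$ queries have $\|c-\bar c\|<\lambda$, return $\hat v$.
> 5. Otherwise, take a query with $\|c-\bar c\|\ge\lambda$. Replace $\hat v(x)$ by the projection of $\hat v(x)+(c-\bar c)\phi(x)$ onto the unit ball.

Below we identify $v$ with $(v,0)\in\mathbb R^{m+T}$, and likewise for $\xi^*$.

**Lemma 15.** *With $\operatorname{poly}(1/\lambda,\log(1/\delta))$ batches and unlabeled points, with probability $\ge1-\delta$ Algorithm 3 returns $\hat v$ such that, for some linear isometry $J$,*
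$$E_{X'}\|s(X')\|\le4\lambda,\qquad\text{where }s(x')\triangleq E_X\big[(v(X)-J\hat v(X))\,\kappa(x',X)\big].$$

*Proof.* Given the unlabeled points, an execution is determined by its rounded matrix entries. There are thus at most $(3/\zeta)^{T^2}$ executions. By (4) with $\zeta/2$ and a union bound, the hypothesis of Lemma 12 holds throughout, except with probability $\delta/3$. By Lemma 6, every $\bar c$ is within $\lambda/8$ of $E[\hat v\phi]$, except with probability $\delta/3$.

Assume both events. Let $J$ be the isometry of Lemma 12, extended arbitrarily to unused coordinates. Since $\|\omega_t\|\le\lambda/8$, every query $\kappa(x',\cdot)$ satisfies
$$\|y-s(x')\|\le\lambda/4,\qquad\text{where }y=J(c-\bar c).\tag{6}$$

Consider the potential $E\|v-J\hat v\|^2$, which is initially at most 1. Projection onto the unit ball commutes with $J$ and does not increase the distance to $v(x)$. An update therefore lowers the potential by at least
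$$2\langle y,s(x')\rangle-\|y\|^2\ge\|y\|^2-\lambda\|y\|/2\ge\lambda^2/2.$$
So the algorithm returns within $t_0$ rounds.

At the start of a round, $\hat v$ uses only the coordinates of earlier queries. Hence $s(\cdot)$ is determined before the $M$ new points are drawn. If $\Pr[\|s(X')\|\ge2\lambda]\ge\lambda$, then one of these points has $\|s(x')\|\ge2\lambda$, except with probability $e^{-\lambda M}\le\delta/(3t_0)$. By (6), such a point prevents a return.

Thus, except with a further probability $\delta/3$, the returned map has $\Pr[\|s(X')\|\ge2\lambda]<\lambda$. Since $\|s\|\le2$, the claim follows. ∎

**Proof of Theorem 3.** Let $R=1/\sqrt\alpha$, and take $D,\mu$ from Lemma 14. Run Algorithm 3 with
$$\lambda=\frac{\mu^2}{16\cdot2^DR^{2D+2}}.$$
Then $\ln(1/\lambda)=O\big(\log\frac1{\gamma\epsilon}\log^2\frac1{\alpha\epsilon}\big)$. The map $\hat v$ is evaluated by replaying the stored updates, so the sample and time bounds follow.

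Let $\xi=J^\top\xi^*$ and $u=\langle\xi,\hat v\rangle$. Then $\|\xi\|\le R$ and $h^*-u=\langle v-J\hat v,\xi^*\rangle$. By Lemma 15,
$$\Delta\triangleq E\big[(h^*-u)(X)\,(h^*-u)(X')\,\kappa(X,X')\big]=E\big[(h^*-u)(X')\langle s(X'),\xi^*\rangle\big]\le8R^2\lambda.$$
Expanding the kernel,
$$\Delta=2^{-D-1}\sum_{i=0}^1\sum_{j=0}^D\binom Dj\Big\|E\big[(h^*-u)\,X^{\otimes i}\otimes\hat v^{\otimes j}\big]\Big\|^2.$$
Pair each tensor with $(w^*)^{\otimes i}\otimes\xi^{\otimes j}$. This gives
$$\big|E[(h^*-u)\langle w^*,X\rangle^iu^j]\big|\le R^D\sqrt{2^{D+1}\Delta}\le\mu.$$
Lemma 14, with $Z=\langle w^*,X\rangle$ and $U=u(X)$, yields $E(h^*-u)^2\le3\epsilon$. Rescaling $\epsilon$ proves part 1.

For part 2, minimize the convex function $\frac1m\sum_b|Y_1^b-\langle\xi,\hat v(X_1^b)\rangle|$ over $\|\xi\|\le R$, to within $\epsilon$. Let $\hat u$ be the resulting function. Apply Lemma 6 with a union bound over the possible maps $\hat v$. It shows that the objective is uniformly within $\epsilon$ of $\mathcal L(\langle\xi,\hat v\rangle)$, where $\mathcal L(F)=E|Y-F(X)|$ and $Y$ follows the rule of a uniformly random batch.

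At each point, $Y\ne h^*(X)$ with probability at most $\beta$. The triangle inequality then gives, for every $F$,
$$(1-2\beta)E|F-h^*|\le\mathcal L(F)-\mathcal L(h^*)\le E|F-h^*|.$$
Comparing $\hat u$ with $u$, we obtain $r(\operatorname{sign}\hat u)\le(\sqrt{3\epsilon}+3\epsilon)/(1-2\beta)$. Replacing $\epsilon$ by a small constant times $\epsilon^2$ completes the proof. ∎

## 7 Computationally efficient algorithm against the label adversary

When the labels of a batch are chosen jointly, $\hat K$ need not estimate a Gram matrix. We instead treat each batch as a single example. Define
$$\mathbf X^b=X_1^b\otimes\dots\otimes X_n^b,\qquad\mathbf Y^b=\prod_iY_i^b,\qquad\mathbf h(x_1\otimes\dots\otimes x_n)=\prod_ih^*(x_i).$$
The function $\mathbf h$ is a halfspace in $\mathbb R^{d^n}$, with normal $(w^*)^{\otimes n}$. Good batches have $\mathbf Y^b=\mathbf h(\mathbf X^b)$.

A predictor for $\mathbf h$ yields a predictor for $h^*$ whose loss is smaller by a factor of order $n$. For an $(n-1)$-tuple $z$, let $z\oplus_ix$ be the tensor obtained by inserting $x$ in position $i$.

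**Lemma 16.** *Let $\mathbf H$ take values in $[-1,1]$, with $E|\mathbf H-\mathbf h|\le\theta$ for some $0<\theta\le0.9$. Draw $k=\lceil800\ln(n/\theta)\rceil$ independent tuples $z_j\sim p^{n-1}$. With probability $\ge1/2$, one of the $n2^k$ classifiers*
$$x\mapsto\operatorname{sign}\sum_{j=1}^ks_j\mathbf H(z_j\oplus_ix),\qquad i\in[n],\ s\in\{\pm1\}^k,$$
*has loss at most $1602\,\theta/n$.*

*Proof.* Let $e=1-\mathbf h\mathbf H\in[0,2]$, so that $Ee\le\theta$, and let $e_i(x)=E[e\mid X_i=x]$. The variables $e_i(X_i)-Ee$ are projections of $e$ onto mutually orthogonal subspaces. Hence $\sum_i\operatorname{Var}(e_i)\le Ee^2\le2\theta$. Fix $i$ with $\operatorname{Var}(e_i)\le2\theta/n$. By Chebyshev's inequality, $\Pr[e_i(X)>0.95]\le800\,\theta/n$.

Let $s_j$ be the product of the true labels of $z_j$. If $e_i(x)\le0.95$, the independent variables $h^*(x)s_j\mathbf H(z_j\oplus_ix)$ lie in $[-1,1]$ and have mean $1-e_i(x)\ge0.05$. So $x$ is misclassified with probability at most $e^{-k/800}\le\theta/n$. The expected loss is at most $801\,\theta/n$, and Markov's inequality finishes the proof. ∎

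**Proof of Theorem 4.** Let $\rho=\beta/(1-\beta)$ and $\epsilon=\beta/40$. Since $\beta\le0.304$,
$$2\rho+3\epsilon\le\theta\triangleq2.95\beta\le0.9.$$
Run Algorithm 1 for $\mathbf h$ in dimension $d^n$. Answer $\phi_t$ by rounding
$$a_t=\frac1{(1-\beta)m}\sum_b\mathbf Y^b\phi_t(\mathbf X^b).$$

Let $\beta'=|B_A|/m$. By Lemma 6 and a union bound, with probability $\ge1-\delta$ the following hold for all executions and all $F=\langle w,\phi\rangle$ with $\|w\|\le1$:
$$\Big|\frac1m\sum_{b\in B_G}(\mathbf hF)(\mathbf X^b)-(1-\beta')E[\mathbf hF]\Big|\le\frac\tau8,\qquad\frac1m\sum_{b\in B_A}|F(\mathbf X^b)|\le\beta'E|F|+\frac\tau8.$$
Whatever the adversarial labels, these imply
$$(1-\beta)\big|\langle w,a\rangle-E[\mathbf hF]\big|\le(\beta-\beta')E|F|+\beta'E|F|+\tau/4.$$
So $a$ is $(\rho,\tau/2)$-accurate. By Lemmas 7 and 11, the output satisfies $E|\mathbf H-\mathbf h|\le\theta$.

Apply Lemma 16 with $\lceil\log_2(\Lambda/\delta)\rceil$ independent groups of tuples. With probability $\ge1-\delta$, every possible output with $E|\mathbf H-\mathbf h|\le\theta$ has a successful group. It therefore does not matter that the adversary sees the tuples.

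Since $2^k=\operatorname{poly}(n/\beta)$, the resulting list has polynomial size. Given the unlabeled points and random bits, it lies in a fixed family at most $\Lambda$ times larger. Lemma 8, with accuracy $\beta/n$, selects a classifier with loss $O(\beta/n)$. ∎

## A Proof of Lemma 14

Let $S=\operatorname{sign}Z$. The identity $(S-U)^2=(1-U^2)-2U(S-U)$ gives
$$E(S-U)^2\le\epsilon+\Pr[1-U^2\ge\epsilon]+2\mu.\tag{7}$$
To bound the probability, we construct a polynomial $P(Z,U)$ such that $(S-U)P$ is large on this event and nearly nonnegative elsewhere.

Set
$$a=\frac{1-U^2}{R^2}\in[-1,1],\quad\epsilon_0=\frac\epsilon{R^2},\quad\ell=\Big\lceil\log_2\frac2{\epsilon_0}\Big\rceil,\quad L=\Big\lceil\log_4\frac{16}{\epsilon^2\gamma}\Big\rceil.$$
The event in (7) is $a\ge\epsilon_0$. Define
$$A_\pm(a)=\prod_{i=0}^\ell(2^{-i}\pm a)^{2L},\qquad P=a^{2L}\big(ZA_+(a)-UA_-(a)\big).$$

We use three properties of $A_\pm$.

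* For $a\le0$ we have $0\le A_+\le A_-$, and for $a\ge0$ we have $0\le A_-\le A_+$.
* The function $A_+$ is increasing on $[0,1]$.
* For $2^{-\ell}\le a\le1$, some $i$ has $2^{-i}\le a\le2^{1-i}$, and then $|2^{-i}-a|\le(2^{-i}+a)/3$. Hence $A_-\le9^{-L}A_+\le\gamma A_+/2$.

Let $t=SU$, so that $a=(1-t^2)/R^2$ and
$$(S-U)P=a^{2L}(1-t)\big(|Z|A_+-tA_-\big).$$
Put $Q=\frac{\epsilon\gamma}4\,\epsilon_0^{2L}A_+(\epsilon_0)$. There are four cases.

1. If $t\ge1$, then $A_+\le A_-$. Both $1-t$ and $|Z|A_+-tA_-$ are nonpositive, so $(S-U)P\ge0$.
2. If $t\le-1$, both factors are nonnegative, so $(S-U)P\ge0$.
3. If $|t|<1$ and $a\ge2^{-\ell}$, then $|Z|A_+-tA_-\ge\gamma A_+/2$, so $(S-U)P\ge0$. If moreover $a\ge\epsilon_0$, then $1-t\ge(1-t^2)/2\ge\epsilon/2$, and $(S-U)P\ge Q$.
4. If $|t|<1$ and $a<2^{-\ell}\le\epsilon_0/2$, then
$$(S-U)P\ge-2a^{2L}A_-(a)\ge-2\cdot4^{-L}\epsilon_0^{2L}A_+(\epsilon_0)\ge-\epsilon Q/2.$$

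Together these give
$$E[(S-U)P]\ge Q\big(\Pr[a\ge\epsilon_0]-\epsilon/2\big).\tag{8}$$

The polynomial $P$ has degree 1 in $Z$ and degree at most $D\triangleq4L(\ell+2)+1$ in $U$. As a polynomial in $U$, each factor $a$ or $2^{-i}\pm a$ has coefficients of total absolute value at most 3. So the coefficients of $P$ have total absolute value at most $2\cdot3^{2L(\ell+2)}$. Also, $Q\ge\frac{\epsilon\gamma}4\epsilon_0^{2L(\ell+2)}$. Choose
$$\mu\triangleq\frac{\epsilon^2\gamma}{16}\Big(\frac{\epsilon_0}3\Big)^{2L(\ell+2)}.$$

The hypothesis then gives $E[(S-U)P]\le\epsilon Q/2$, so $\Pr[a\ge\epsilon_0]\le\epsilon$ by (8). By (7), $E(S-U)^2\le2\epsilon+2\mu\le3\epsilon$. The stated sizes of $D$ and $\mu$ follow from $L=O(\log\frac1{\gamma\epsilon})$ and $\ell=O(\log\frac R\epsilon)$. ∎

## B Proof of Theorem 5

We use two hardness results for learning from independent examples $(X,Y)$. Both allow arbitrary efficiently computable hypotheses. The *error* of $h$ is $\Pr[h(X)\ne Y]$, and OPT is the smallest error of a halfspace.

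* **[DKMR22, Theorem 1.2].** Assume that LWE in dimension $k$ cannot be solved in time $2^{k^{1-\Omega(1)}}$. There are constants $c_0>0$ and $0<\nu_0\le0.01$ such that, for every constant $0<\nu\le\nu_0$, no polynomial-time algorithm learns halfspaces with Massart noise bounded by $\nu$ to error below $c_0\nu$. This holds even when $\mathrm{OPT}=o(1)$.
* **[Tie23, Theorem 1.1].** Assume that approximating GapSVP or SIVP within polynomial factors is subexponentially hard for quantum algorithms. Then no polynomial-time algorithm agnostically learns halfspaces to error $1/2-1/\operatorname{poly}(d)$. This holds even when $\mathrm{OPT}=o(1)$.

In each reduction, we group independent examples into batches of size $n$ and run the assumed batch learner. Its constant success probability can be amplified by repetition and validation.

*Parts 1 and 2.* Let $\nu=\nu_0\beta/n$, and let $\nu(x)\le\nu$ be the probability that the label of $x$ is flipped. The examples can be generated as follows. Mark each one with probability $\nu$, independently of everything else. Then flip a marked label with probability $\nu(x)/\nu$.

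Call a batch adversarial if it contains a mark. The expected adversarial fraction is at most $\nu_0\beta$, so the fraction exceeds $\beta$ with probability at most $0.01$. Given the marks, all points are independent draws from $p$, and good batches are labeled correctly.

This is an instance of the label adversary. For $n=1$ it is also an instance of the rule adversary, with $f_b(x)=(1-2\nu(x)/\nu)h^*(x)$ on marked batches. A classifier with loss at most $c_0\nu/2$ has error at most $c_0\nu/2+o(1)$, contradicting the first result. So $c=c_0\nu_0/2$ works.

*Part 3.* Let $h^*$ be a halfspace with error $o(1)$, and let $p$ be the law of $X$ given $Y=h^*(X)$. Call a batch adversarial if one of its labels disagrees with $h^*$. Since $n$ is fixed, the adversarial fraction is at most $\beta$ with probability $1-o(1)$.

Given which batches are adversarial, the good batches consist of independent draws from $p$ labeled by $h^*$. This is an instance of the full adversary. Every classifier $h$ has error at most $r(h)+o(1)$, so a loss bounded by a constant below $1/2$ contradicts the second result. ∎

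The first hardness result also shows that the $O(\eta)$ term in Theorem 1 is necessary at every batch size, since all batches may follow one common rule with Massart noise $\eta$.
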